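# Sparse Weighted Euclidean Superimposed Codes Beyond the Expansion and Coherence Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**—We ask how large a sparse weighted Euclidean superimposed code (WESC) can be if it is to be decoded by $\ell_1$ minimization. Write the size of a code of length $m$ and weight $w=m/s$ as $s^{\rho w}$. For $K$-sparse signals, Dai and Milenkovic obtained $\rho=1/(2K)$, and expander arguments give $\rho=1/3$. For every large fixed $w$ and $s\to\infty$, we show that binary WESCs reach $\rho=0.34$ with exact $\ell_1$ recovery from noiseless measurements, for $K$ up to a small power of $s$. For $K\ge64$, uniformly random block codes cannot do this, nor can any real code whose $\ell_1$ decoding has a fixed Euclidean margin. When $K\geq 2$ is a power of two and $w,s\to\infty$, the best exponent with a small fixed margin is $K/(3K-2)$. A second construction, also for noiseless measurements and $s$ large in terms of $w$, attains $\rho=\Omega(1/\log^3K)$ for bounded integer signals. It is decoded by one linear map followed by rounding.

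## I. INTRODUCTION

A superimposed code [1] lets a receiver identify a few codewords from their superposition. In the Euclidean version [2], real codewords are added, and different sums must be far apart. Dai and Milenkovic [3], [4] allowed bounded integer weights in these sums. The resulting weighted Euclidean superimposed codes (WESCs) are compressed sensing matrices for integer signals.

The subject of [3] is *sparse* WESCs, motivated by low decoding complexity. A code of length $m$ and weight $w=m/s$ has at most $(es)^w$ possible supports, so it is natural to write its size as $N=s^{\rho w}$. By bounding correlations between codewords, [3] obtains $\rho=1/(2K)+o(1)$ for $K$-sparse signals. It meets this bound with a variant of DeVore's matrices [5], and proposes to decode by rounding the correlations with the measurement vector.

If decoding complexity is ignored, the exponent for binary codes is close to $1/2$; see the bounds for the compositional channel in [6]. For $\ell_1$ minimization [7], the known guarantees for sparse matrices rest mainly on expansion. A random code of exponent $\rho$ has expansion about $1-\rho$. Expansion above $5/6$ suffices in [8], and $11/12$ gives noise-tolerant recovery in [9]. Expansion above $2/3$ suffices for linear programming decoding of binary codes [10], and hence for $\ell_1$ minimization [11]. This gives $1/3$, the best exponent independent of $K$ that we know of. Limitations of sparse matrices under Euclidean isometry and spread requirements are proved in [12], [13].

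We show that $1/3$ is not the limit. Requiring all codewords to be cliques of one random hypergraph makes the expansion worse, but raises the exponent for exact $\ell_1$ recovery to $0.34$. We then prove that $1/3+\Theta(1/K)$ is the limit if a fixed noise margin is required, and that uniformly random block codes do no better even without noise. Finally, we return to the one-step decoder of [3]. When its filters may differ from the codewords, a tensor construction replaces the factor $1/K$ by $1/\log^3K$.

Both constructions are existence results. They require $s$ to be large in terms of $w$, and their decoders are guaranteed only without noise. The codes themselves have minimum distance one.

Section II states the results. Sections III and IV contain the proofs, with three lemmas deferred to the Appendix, and Section V concludes.

## II. DEFINITIONS AND MAIN RESULTS

### A. Sparse WESCs and $\ell_1$ Decoding

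A *regular sparse code* is a matrix $\mathbf C\in\mathbb R^{m\times N}$ whose columns have unit Euclidean norm and support size $w=m/s$, where $s$ is an integer. Its *exponent* is $\log N/(w\log s)$. A *signal* is a vector $\mathbf b\in\{-t,\dots,t\}^N$ with at most $K$ nonzero entries. The code is a WESC with distance $d$ if
$$d_E(\mathbf C,K):=\min_{\mathbf b\ne\mathbf b'}\|\mathbf{Cb}-\mathbf{Cb}'\|_2\ge d,$$
where the minimum is over signals.

*Definition 1:* The *$\ell_1$ margin* $d_1(\mathbf C,K)$ is the minimum of $\|\mathbf{Cz}-\mathbf{Cb}\|_2$ over all signals $\mathbf b$ and all $\mathbf z\in\mathbb R^N$ with
$$\|\mathbf z\|_1\le\|\mathbf b\|_1,\qquad \|\mathbf z-\mathbf b\|_\infty\ge1/2 .$$

One has $d_1>0$ exactly when each signal $\mathbf b$ is the unique minimizer of $\|\mathbf z\|_1$ subject to $\mathbf{Cz}=\mathbf{Cb}$. This holds because the $\ell_1$ norm is affine on every segment from $\mathbf b$ of $\ell_\infty$-length at most one.

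Suppose now that $\mathbf y$ equals $\mathbf{Cb}$ plus noise of norm at most $\eta$. If $d_1>2\eta$, minimizing $\|\mathbf z\|_1$ subject to $\|\mathbf{Cz}-\mathbf y\|_2\le\eta$ and rounding returns $\mathbf b$. If $d_1\le\eta$, least squares over the ball $\|\mathbf z\|_1\le\|\mathbf b\|_1$ can err by $1/2$ in some coordinate.

Our constructions are binary *block codes*. The rows, called *cells*, form $w$ blocks of size $s$. A *word* consists of one cell from each block. We write $\mathbf C=\mathbf A/\sqrt w$, where the columns $\mathbf a_i$ of $\mathbf A$ are indicator vectors of words. For a set $T$ of codewords, let $V(T)$ be the set of cells they use, and put
$$c(T)=w|T|-|V(T)|.$$
The vector $\mathbf h_T$ agrees with $\mathbf h$ on $T$ and is zero elsewhere.

*Definition 2:* A block code is *$(k,g)$-expanding* if $c(T)\le g(|T|-1)$ whenever $1\le|T|\le k$.

### B. The Code Exponent Under $\ell_1$ Decoding

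Our main result is the following.

*Theorem 1:* There is an absolute constant $w_0$ such that, for each $w\ge w_0$, there is $\alpha>0$ with the following property. For all sufficiently large $s$, some block code with
$$N\ge\tfrac12\,s^{0.34w}$$
satisfies $d_E(\mathbf C,K)\ge1$ and $d_1(\mathbf C,K)>0$ for all $K\le s^\alpha$ and all $t$. In fact,
$$\mathbf{Ch}=\mathbf 0,\ \ |S|\le s^\alpha\quad\Longrightarrow\quad\|\mathbf h_S\|_1\le\tfrac{299}{300}\|\mathbf h_{S^c}\|_1. \tag{1}$$

The theorem follows from two lemmas. The first is a form of the standard expander estimate [8]. The second contains the new construction.

*Lemma 1:* Let a block code be $(k,g)$-expanding, with $0\le g\le w/2$.

1) If $2K\le k$, then $d_E(\mathbf C,K)\ge1$ for all $t$.

2) If $S\subseteq T$, $|S|\le K$ and $|T|\le k$, then for all $\mathbf h\in\mathbb R^N$,
$$\|\mathbf{Ah}_T\|_1\ge(w-2g+2g/K)\,\|\mathbf h_S\|_1 .$$

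*Lemma 2:* For each $w\ge w_0$ there is $\beta>0$ such that, for all large $s$, some $(\lfloor s^\beta\rfloor,0.35w)$-expanding block code has $N\ge\frac12s^{0.34w}$ and the following property. Each nonempty $S$ with $(w+2)|S|\le s^\beta$ lies in a set $T$, $|T|\le(w+2)|S|$, such that every vector in $[-1,1]^{V(T)}$ extends to $\mathbf y\in\mathbb R^m$ with
$$|\mathbf y^\dagger\mathbf a_i|\le0.299\,w\qquad\text{for all }i\notin T .$$

*Remark 1:* Expansion arguments amount to extending by zero. Our extension is spread over the cells outside $V(T)$, and we have no bound on its Euclidean norm that is independent of $s$. The next result shows that some loss of noise tolerance is unavoidable.

*Theorem 2:* Let $K\ge2$, $t\geq1$ and $\rho_K=K/(3K-2)$.

1) If $K$ is a power of two and $d>0$, every regular sparse code with real entries and $d_1(\mathbf C,K)\ge d$ satisfies
$$N\le\Lambda^w s^{\lceil\rho_Kw\rceil},$$
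where $\Lambda$ depends only on $K$ and $d$.

2) For $0<\rho<\rho_K$ there are $d,\Lambda,s_0>0$, depending only on $K$ and $\rho$, such that for all $w$ and all $s\ge s_0$, some block code has $d_E\ge1$, $d_1\ge d$ and $N\ge\Lambda^{-w}s^{\rho w}$.

Let $w,s\to\infty$ and then $d\to0$. The best exponent with margin $d$ then tends to $\rho_K$ when $K$ is a power of two. By monotonicity in $K$, it is $1/3+\Theta(1/K)$ in general. Random codes obey the same limit without any margin requirement.

*Proposition 1:* Fix $w\ge2$ and a power of two $K\ge2$. A block code made of $N\ge s^{\lceil\rho_Kw\rceil+3}$ independent uniform words has $d_1(\mathbf C,K)=0$ with probability tending to one as $s\to\infty$.

*Remark 2:* We have $\rho_{64}<0.337$. Thus, for $K\ge64$ and large $w$, the codes of Theorem 1 are larger by a factor $s^{\Omega(w)}$ than decodable random block codes, and than all codes with a fixed margin.

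### C. A Tensor Construction With One-Step Decoding

Suppose that $\mathbf U\in\mathbb R^{m\times N}$ satisfies
$$(\mathbf U^\dagger\mathbf C)_{ii}=1,\qquad|(\mathbf U^\dagger\mathbf C)_{ij}|\le\delta\quad(i\ne j). \tag{2}$$
Then $\|\mathbf h\|_\infty\le\delta\|\mathbf h\|_1$ on the kernel of $\mathbf C$, which certifies $\ell_1$ recovery when $2K\delta<1$. Conditions of this type appear in [14], [15]. If $2Kt\delta<1$, rounding $\mathbf U^\dagger(\mathbf{Cb})$ already returns $\mathbf b$.

The choice in [3] is $\mathbf U=\mathbf C$. For binary codes this forces the exponent to be at most $\delta+o(1)$ as $w,s\to\infty$, because $\lfloor\delta w\rfloor+1$ cells determine a codeword. We obtain a much better dependence on $\delta$ by letting the symbols of a codeword share information, as they do in product-matrix storage codes [16].

Fix integers $r,D\ge1$ and a large prime $p$, and let $n=64r^2D$. Choose generic vectors $\psi_{k,i}\in\mathbb F_p^D$ for $k\in[r]$ and $i\in[n]$. The codewords are indexed by a subspace of the $r$-linear forms $M$ on $\mathbb F_p^D$. In block $(k,i)$, the cell of $M$ is the $(r-1)$-linear form obtained by substituting $\psi_{k,i}$ for its $k$-th argument. Further blocks are appended to secure the minimum distance.

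*Theorem 3:* Let $r,D,K\ge1$ and $w\ge256r^3D$. For all $s$ sufficiently large in terms of $w$ and $K$, there is a block code with the following properties.

1) (size) $N\ge2^{-D^r/2}s^{D/2}$.

2) (linear decoder) Some $\mathbf U$ satisfies (2) with $\delta=2^{-r}$.

3) (distance) $d_E(\mathbf C,K)\ge1$ for all $t$.

Take $r=\lfloor\log_2(Kt)\rfloor+2$ and $D=\lfloor w/(256r^3)\rfloor$. As $s\to\infty$ and then $w\to\infty$, one-step decoding of noiseless measurements is possible at exponent $1/(512r^3)$. The constant is not optimized, and this exceeds $1/(2K)$ only for large $K$.

## III. ON THE CODE EXPONENT

### A. Proof of Theorem 1

Use the code of Lemma 2, with $\alpha=\beta/2$ and $s$ large. Lemma 1 gives $d_E\ge1$.

Let $\mathbf{Ah}=\mathbf 0$ and $1\le|S|\le s^\alpha$. Take $T$ from Lemma 2, and extend the sign vector of $\mathbf{Ah}_T$ on $V(T)$ to $\mathbf y$. Then
$$0=\mathbf y^\dagger\mathbf{Ah}\ge\|\mathbf{Ah}_T\|_1-0.299w\|\mathbf h_{T^c}\|_1\ge0.3w\|\mathbf h_S\|_1-0.299w\|\mathbf h_{S^c}\|_1 .$$
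This proves (1). If $\mathbf b$ has support $S$ and $\|\mathbf z\|_1\le\|\mathbf b\|_1$, then $\mathbf h=\mathbf z-\mathbf b$ satisfies
$$\|\mathbf h_{S^c}\|_1\le\|\mathbf h_S\|_1. \tag{3}$$
By (1), no nonzero kernel vector satisfies (3). Hence $d_1>0$. $\blacksquare$

### B. Proof of Lemma 1

For $1\le|T|\le k$, the number of cells used exactly once by $T$ is at least
$$2|V(T)|-w|T|=w|T|-2c(T)\ge(w-2g)|T|+2g\ge w. \tag{4}$$
If $\mathbf h$ is an integer vector with support $T$, then $\mathbf{Ah}$ has absolute value at least one on each such cell. This proves the first claim.

For the second, let $T_\lambda=\{i\in T:|h_i|>\lambda\}$. In each cell apply $|\sum h_i|\ge2\max|h_i|-\sum|h_i|$ to the members of $T$ that use it. Summing over cells gives
$$\|\mathbf{Ah}_T\|_1\ge\int_0^\infty\big(2|V(T_\lambda)|-w|T_\lambda|\big)\,d\lambda .$$
By (4), the integrand is at least $(w-2g+2g/K)|S\cap T_\lambda|$. Integration finishes the proof. $\blacksquare$

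### C. Proof of Lemma 2

We control a random structure by a potential function and a closure operation, in the manner of Shelah and Spencer [17]. Put
$$\tau=0.65\,w\Big/\binom w4,\qquad\varphi(x)=0.34-x+0.65x^4 .$$
The function $\varphi$ is convex, $\varphi(0.35)<-0.0002$ and $\varphi(1)=-0.01$. Thus, for $w\ge10^4$ and $x\in[0,1]$,
$$\varphi(x)\ge-2/w\quad\Longrightarrow\quad x<0.35. \tag{5}$$

*Step 1: the code.* Form a hypergraph $\Gamma$ by including each set of four cells from distinct blocks with probability $s^{-\tau}$. Mark each of the $s^w$ words with probability $s^{-0.01w}$. All these choices are independent. Keep the marked words whose four-element subsets all belong to $\Gamma$. Their expected number is $s^{0.34w}$.

For a set $T$ of kept words, let $e(T)$ count all edges of $\Gamma$ inside $V(T)$, and define
$$X(T)=|V(T)|-\tau e(T)-0.01w|T| .$$
We claim that, after deleting few words,
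$$X(T)\ge0.34w-(|T|-1)\qquad\text{for }1\le|T|\le s^\beta. \tag{6}$$

Single words give equality. Suppose that $T$ violates (6) and $|T|=k\ge2$. Choose a smallest set $E$ of edges inside $V(T)$ for which (6) still fails when $e(T)$ is replaced by $|E|$. By minimality, $|E|\le k(w+1)/\tau+1$.

The *pattern* of $(T,E)$ records which words share a cell in each block, and which quadruples form $E$. There are at most $k^{Hk}$ patterns, for a constant $H=H(w)$. Each has at most $s^{|V(T)|}$ realizations. Each realization occurs with probability at most $s^{-\tau|E|-0.01wk}$. With $\beta=1/(4H)$, the expected number of violating sets is therefore at most
$$\sum_{2\le k\le s^\beta}k^{Hk}s^{0.34w-(k-1)}\le s^{0.34w}\sum_{k\ge2}s^{-k/4}=o(s^{0.34w}).$$
Delete one word from each violating set. For some outcome, at least $\frac12s^{0.34w}$ words remain. They form our code, and they satisfy (6).

*Step 2: expansion.* Let $x\in[0,1]$ be the maximum of $c(T)/(w(|T|-1))$ over $2\le|T|\le s^\beta$. Fix a maximizer $T$, of size $k$. For a set $I$ of blocks, let $c_I$ be $k$ minus the number of distinct restrictions of $T$ to $I$. In particular, $c_\emptyset=k-1$.

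Partition $T$ into classes according to the restriction to $I$. A class $G$ has $c(G)\le xw(|G|-1)$, of which $|I|(|G|-1)$ comes from the blocks in $I$. Summing over classes,
$$\sum_{j\notin I}c_{I\cup\{j\}}\le(xw-|I|)\,c_I\le x(w-|I|)\,c_I .$$
Hence the average of $c_I$ over $|I|=4$ is at most $x^4(k-1)$. Every restriction of a codeword to four blocks is an edge, so
$$e(T)\ge\binom w4\big(k-x^4(k-1)\big).$$
Since $|V(T)|=wk-xw(k-1)$, we get $X(T)\le0.34w+(k-1)w\varphi(x)$. Now (6) gives $\varphi(x)\ge-1/w$, and (5) gives $x<0.35$.

*Step 3: closure.* Start with $T=S$. While some codeword $i\notin T$ satisfies $X(T\cup\{i\})<X(T)-2$, add it to $T$. After $a$ additions, $X(T)\le w|S|-2a$. As long as $|T|\le s^\beta$, (6) also gives $X(T)>-|S|-a$, so that $a<(w+1)|S|$. The process therefore stops with $|T|\le(w+2)|S|$ and
$$X(T\cup\{i\})\ge X(T)-2\qquad\text{for all }i\notin T. \tag{7}$$

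Write $V=V(T)$. Fix $i\notin T$, and suppose that $u=xw$ of its cells lie in $V$. Let $\sigma$ count the edges that consist of one cell of word $i$ outside $V$ and three cells of $V$ not all belonging to word $i$. Adding $i$ to $T$ adds $w-u$ cells and at least $\binom w4-\binom u4+\sigma$ edges. By (7),
$$\tau\sigma\le0.34w-u+\tau\binom u4+2\le w\varphi(x)+2. \tag{8}$$
Since $\sigma\ge0$, (5) gives $x<0.35$.

*Step 4: extension.* Let $\mathbf y\in[-1,1]^V$. For a triple $J\subseteq V$, let $\bar y(J)$ be the mean of $\mathbf y$ on $J$. For each cell $q\notin V$, set
$$y_q=-\frac{3\tau}4\sum_{J\subseteq V:\ J\cup\{q\}\in\Gamma}\bar y(J).$$

Take $i,u,x,\sigma$ as in Step 3. Let $Y\in[-1,1]$ be the mean of $\mathbf y$ on the $u$ cells of word $i$ in $V$, with $Y=0$ if $u=0$. Each triple of these cells forms an edge with each of the other $w-u$ cells of the word. All remaining contributions come from the $\sigma$ edges. Thus
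$$\mathbf y^\dagger\mathbf a_i=Y\Big(u-\frac{3\tau}4(w-u)\binom u3\Big)+\zeta,\qquad|\zeta|\le\frac34\tau\sigma .$$
Uniformly in $u$,
$$\frac{\tau}{w}(w-u)\binom u3=2.6\,x^3(1-x)+O(1/w).$$
Also, $x-1.95x^3(1-x)\ge0$ on $[0,0.35]$. Using (8), we conclude that $|\mathbf y^\dagger\mathbf a_i|/w\le G(x)+O(1/w)$, where
$$G(x)=x-1.95x^3(1-x)+\tfrac34\varphi(x)=0.255+\tfrac x4-1.95x^3+2.4375x^4 .$$
We have $G''(x)=-11.7x+29.25x^2\le0$ on $[0,0.35]$. Moreover, $G(0.28)<0.2972$ and $0<G'(0.28)<0.0054$. The tangent at $0.28$ gives $G<0.298$ on $[0,0.35]$. Choosing $w_0$ large proves the bound $0.299w$. $\blacksquare$

### D. Proof of Theorem 2

We use two lemmas, proved in the Appendix. The first is routine expurgation. The second adapts the doubling argument of Lefmann, Pudlák and Savický [18].

*Lemma 3:* For $s\ge k\ge2$ and $0<g<w$, there is a $(k,g)$-expanding block code with at least $\frac12\lfloor4^{-w-1}(s/k)^g\rfloor$ codewords.

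*Lemma 4:* Let $K\ge2$ be a power of two, $g=\lceil\rho_Kw\rceil$ and $\boldsymbol\xi\in\mathbb R^w$. Consider a list of at least $2K(s+1)^g$ vectors in $\mathbb R^m$. Suppose that each vanishes on the first $g$ blocks, and on every other block $j$ equals either zero or $\xi_j$ times a standard basis vector. Then some $K$ entries of the list, half taken with each sign, sum to zero.

*The upper bound.* Put $g=\lceil\rho_Kw\rceil$, $\epsilon=\min(d,1)/(4K)$ and $\kappa=\epsilon^{-2}$.

Partition the rows at random into $w$ blocks of size $s$. A given support meets every block with probability $s^w/\binom mw\ge e^{-w}$. The unit sphere of $\mathbb R^w$ has an $\epsilon$-net of size at most $(3/\epsilon)^w$. Hence there are a partition, a unit vector $\boldsymbol\xi$, and $N'\ge(\epsilon/3e)^wN$ codewords, each within distance $\epsilon$ of a vector
$$\sum_{j=1}^w\xi_j\mathbf e_{q(i,j)}.$$
Here $i$ indexes the codeword, and $q(i,j)$ is its cell in block $j$.

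We group these codewords by the greedy argument for spread families (compare [19]). While more than $\kappa^{w+1}s^g$ are unassigned, select more than $\kappa^{w+1}$ of them with the same cells in the first $g$ blocks. Let $R$ be this set of blocks. Whenever a cell in a block outside $R$ is used by more than a $1/\kappa$ fraction of the selection, retain only its users and add its block to $R$. After at most $w$ steps, more than $\kappa$ codewords remain, and we assign them to a new class.

For a codeword $i$ in a class with final set $R$, let $\mathbf z_i\in\mathbb R^N$ be the uniform probability vector on that class, and put
$$\mathbf Y_i=\sum_{j\notin R}\xi_j\mathbf e_{q(i,j)} .$$
Cells outside the blocks of $R$ have frequency at most $1/\kappa$ in the class. So the class average of the $\mathbf Y_i$ has squared norm at most $1/\kappa$. The cells in $R$ are common to the class. Therefore
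$$\|\mathbf C(\mathbf e_i-\mathbf z_i)-\mathbf Y_i\|_2\le2\epsilon+\kappa^{-1/2}=3\epsilon .$$

Suppose that at least $2K(s+1)^g$ codewords are assigned. Lemma 4 gives $K$ of them with $\sum\pm\mathbf Y_i=\mathbf 0$. With the same signs, set $\mathbf b=\sum\pm\mathbf e_i$ and $\mathbf z=\sum\pm\mathbf z_i$. Then
$$\|\mathbf z\|_1\le K=\|\mathbf b\|_1,\qquad\|\mathbf z\|_\infty\le K/\kappa<\tfrac12,\qquad\|\mathbf{Cz}-\mathbf{Cb}\|_2\le3K\epsilon<d .$$
This contradicts $d_1\ge d$. Hence $N'\le\kappa^{w+1}s^g+2K(s+1)^g$, which proves part 1.

*The lower bound.* Put $\gamma=1-2\rho+2\rho/K$. The hypothesis $\rho<\rho_K$ is equivalent to $\rho<\gamma$, and it implies $\rho<1/2$. Fix $\rho'\in(\rho,\gamma)$, and take the code of Lemma 3 with
$$g=\rho w,\qquad k=\lceil\rho'K/(\rho'-\rho)\rceil+2K .$$
It has the required size for large $s$, and $d_E\ge1$ by Lemma 1.

Let $\mathbf b,\mathbf z$ be as in Definition 1, let $\mathbf h=\mathbf z-\mathbf b$, and let $S$ be the support of $\mathbf b$. Starting from $T=S$, repeatedly add a codeword with more than $\rho'w$ cells in $V(T)$. After $a$ additions, as long as $|T|\le k$,
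$$\rho'wa\le c(T)<\rho w(K+a).$$
So the process stops with $|T|<k$. Lemma 1 and (3) now give
$$\sum_{q\in V(T)}|(\mathbf{Ah})_q|\ge\gamma w\|\mathbf h_S\|_1-\rho'w\|\mathbf h_{T^c}\|_1\ge(\gamma-\rho')w\|\mathbf h_S\|_1 .$$
We have $|V(T)|\le kw$ and $\|\mathbf h_S\|_1\ge\|\mathbf h\|_1/2\ge1/4$. By Cauchy–Schwarz, $\|\mathbf{Ch}\|_2\ge(\gamma-\rho')/(4\sqrt k)$. $\blacksquare$

### E. Proof of Proposition 1

Let $g=\lceil\rho_Kw\rceil<w$. Call the part of a column of $\mathbf A$ in the first $g$ blocks its *head*, and the rest its *tail*. A uniform tail has mean $\mathbf u=(1/s,\dots,1/s)$. The $s$ simultaneous cyclic shifts of any tail average to $\mathbf u$. Hence every closed halfspace containing $\mathbf u$ has probability at least $1/s$.

By the $\epsilon$-net theorem [20], the probability that $\nu\ge8/\epsilon$ independent samples in $\mathbb R^m$ miss some halfspace of probability at least $\epsilon$ is at most $2(2\nu+1)^{m+1}2^{-\epsilon\nu/2}$. By Chernoff's bound, with probability tending to one each head occurs at least $\nu=\lfloor s^3/2\rfloor$ times. Take $\epsilon=1/s$ and a union bound over the $s^g$ heads. With probability tending to one, $\mathbf u$ lies in the convex hull of the tails attached to each head.

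Lemma 4 gives a signal $\mathbf b$ with $K/2$ entries of each sign whose tails cancel. Replace each of its codewords by a convex combination with the same head and with tail $\mathbf u$. Every coefficient in such a combination is at most $1/s$. The resulting $\mathbf z$ satisfies $\mathbf{Cz}=\mathbf{Cb}$, $\|\mathbf z\|_1\le K$ and $\|\mathbf z\|_\infty\le K/s$. Thus $d_1=0$ for $s\ge2K$. $\blacksquare$

## IV. PROOF OF THEOREM 3

Let $p$ be the largest prime with $p^{D^{r-1}}\le s$, and put $\epsilon=2^{-r-1}$. For $J\subseteq[r]$ and $I\in[n]^J$, write
$$W_J=\bigotimes_{k\in J}\mathbb F_p^D,\qquad\psi_I=\bigotimes_{k\in J}\psi_{k,I_k}\in W_J .$$
For each nonempty $J$, we also choose a subspace $R_J\subseteq W_J$ spanned by $\lfloor\epsilon D^{|J|}\rfloor$ vectors. We require the following.

**(G)** Let $J\neq\emptyset$ and $Z\subseteq[n]^J$. If some maps $\pi_k:[n]\to[D]$, applied coordinatewise, send $Z$ onto all but at most $\epsilon D^{|J|}$ points of $[D]^J$, then $R_J$ and $\{\psi_I:I\in Z\}$ span $W_J$.

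For each such $Z$, spanning holds when $\psi_{k,i}=\mathbf e_{\pi_k(i)}$ and $R_J$ is spanned by the missing basis tensors. So some maximal minor is a nonzero polynomial in the chosen vectors. The number and degrees of these polynomials are bounded independently of $p$. For large $p$ their product has a nonzero value over $\mathbb F_p$, and (G) holds.

A linear map from $W_J$ to any $\mathbb F_p$-vector space is *admissible* if it vanishes on $R_L\otimes W_{J\setminus L}$ for every nonempty $L\subseteq J$. Index the codewords by the admissible maps $W_{[r]}\to\mathbb F_p$. They form a space of dimension at least $D^r(1-2^r\epsilon)=D^r/2$. Bertrand's postulate gives $p\ge\frac12s^{1/D^{r-1}}$, and the size bound follows. The blocks described in Section II-C number $w_1=rn=64r^3D\le w/4$, and each needs at most $p^{D^{r-1}}\le s$ cells.

We next construct the decoder. For a linear map $M$ on $W_J$, $I\in[n]^J$ and $L\subseteq J$, let $M[I_L]$ be the map on $W_{J\setminus L}$ obtained by substituting $\psi_{I_L}$. Define
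$$\chi_M(I)=\sum_{L\subseteq J}(-1)^{|L|}\,\mathbf 1\{M[I_L]\ne0\}.$$

*Lemma 5:* If $M$ is admissible on $W_J$, then $\chi_M(I)\ne0$ for at most $(16r^2D)^{|J|}$ points $I\in[n]^J$.

*Proof:* See Appendix C. $\blacksquare$

With $I$ uniform in $[n]^r$, put
$$f(M)=\sum_{\emptyset\ne L\subseteq[r]}(-1)^{|L|+1}\Pr\{M[I_L]=0\}.$$
Since $\sum_{L\ne\emptyset}(-1)^{|L|}=-1$, we have
$$f(M)=\mathbf 1\{M=0\}+\mathbb E\,\chi_M(I).$$
Thus $f(0)=1$. For admissible $M\ne0$, Lemma 5 and $|\chi_M|\le2^r$ give
$$|f(M)|\le2^r\left(\frac{16r^2D}{n}\right)^r=2^{-r}.$$

Fix a codeword $M$, a tuple $I$ and a nonempty $L$, and let $k=\min L$. Whether $M'[I_L]=M[I_L]$ is determined by the cell of $M'$ in block $(k,I_k)$. The indicator of this event is therefore a real linear function of the column of $\mathbf C$ indexed by $M'$. Averaging over $I$ and summing over $L$ with signs, we obtain a vector $\mathbf u_M\in\mathbb R^m$ whose inner product with that column is $f(M-M')$. The matrix $\mathbf U$ with columns $\mathbf u_M$ satisfies (2) with $\delta=2^{-r}$.

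Finally, fill the other $w-w_1$ blocks with a $(2K,w/4)$-expanding code. Lemma 3 supplies enough words for large $s$, since $N\le s^D$ and $D<w/4$. The matrix $\mathbf U$ is zero on these blocks. As in (4), any $k$ codewords with $2\le k\le2K$ use at least
$$k(w-w_1)-\tfrac w2(k-1)\ge\tfrac{kw}4+\tfrac w2\ge w$$
of these cells exactly once. A single codeword has norm one. Hence $d_E\ge1$. $\blacksquare$

## V. CONCLUSION

With a small fixed noise margin, the exponent of sparse WESCs under $\ell_1$ decoding is $1/3+\Theta(1/K)$. Without noise, and for $s$ large in terms of $w$, structured codes reach $0.34$. In the same regime, one-step decoding is possible at exponent $\Omega(1/\log^3(2Kt))$. We have not shown that either noiseless exponent is optimal. We also do not know whether they can be attained when $w$ grows quickly relative to $s$.

## APPENDIX

### A. Proof of Lemma 3

Draw $N_0=\lfloor4^{-w-1}(s/k)^g\rfloor$ independent uniform words. For a set $T$ of $l\le k$ of them, reveal the $lw$ cells in order. Each repeats an earlier cell with conditional probability at most $k/s$, and $c(T)$ counts the repeats. The expected number of sets violating Definition 2 is thus at most
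$$\sum_{l\ge2}N_0^l\,2^{lw}(k/s)^{g(l-1)}\le N_02^w\sum_{l\ge2}(2^{-w-2})^{l-1}\le N_0/2 .$$
Delete one word from each. $\blacksquare$

### B. Proof of Lemma 4

Put $Q=(s+1)^g$. A *slot* has a fixed block $j$ and a fixed sign. It holds either zero or that sign times $\xi_j\mathbf e_q$, for a cell $q$ of block $j$. So a slot has at most $s+1$ possible contents.

At stage $i$ we have $N_i$ disjoint signed sets of $2^i$ list entries. The signed sum of each set equals the sum of the contents of a common list of $l_i$ slots. Initially $N_0\ge2KQ$ and $l_0=w-g$.

Pair up sets with equal contents in the first $\min(g,l_i)$ slots, and subtract within each pair. At most $Q$ sets are left over, so
$$N_{i+1}\ge(N_i-Q)/2,\qquad l_{i+1}=2\max(l_i-g,0).$$
By induction,
$$N_i\ge2^{-i}N_0-Q,\qquad l_i\le\max\{0,\,2g-2^i(3g-w)\}.$$
When $2^i=K$, we have $N_i\ge Q\ge1$. We also have $l_i=0$, because $(3K-2)g\ge Kw$. Every set formed after the initial stage has equally many entries of each sign. $\blacksquare$

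### C. Proof of Lemma 5

We use Janson's inequality [21, Theorem 2.14] in the following form. Select elements of a finite set independently, and let $\mu$ be the expected number of members of a given set family that are fully selected. Let $\Delta$ be the sum, over ordered pairs of intersecting members, including equal pairs, of the probability that both are fully selected. Then no member is fully selected with probability at most $\exp(-\mu^2/(2\Delta))$.

Put $\lambda=16r^2$, and induct on $j=|J|$. The case $j=0$ is trivial. Let $j\ge1$ and $Z=\{I:\chi_M(I)\ne0\}$, and suppose that $|Z|>(\lambda D)^j$. Then $M\ne0$. Moreover,
$$M(\psi_I)=0\qquad\text{for all }I\in Z, \tag{9}$$
since otherwise every $M[I_L]$ is nonzero and $\chi_M(I)=\sum_L(-1)^{|L|}=0$.

Fix a nonempty $P\subseteq J$ and the coordinates $I_P$. For $L\subseteq P$, regard $M[I_L]$ as a map $M_L$ on $W_{J\setminus P}$ whose values are linear maps on $W_{P\setminus L}$. Each $M_L$ is admissible, and
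$$\chi_M(I)=\sum_{L\subseteq P}(-1)^{|L|}\chi_{M_L}(I_{J\setminus P}).$$
By induction, at most $2^{|P|}(\lambda D)^{j-|P|}$ points of $Z$ have the given coordinates on $P$.

Choose all values $\pi_k(i)\in[D]$ independently and uniformly, and fix a target $a\in[D]^J$. Select the pair $(k,i)$ when $\pi_k(i)=a_k$. Identify $I\in Z$ with the set $\{(k,I_k):k\in J\}$. Then $\mu=|Z|/D^j>\lambda^j$. Grouping pairs by the set $P$ on which they agree gives
$$\Delta\le\mu\sum_{l=1}^j\binom jl2^l\lambda^{j-l}\le\mu\lambda^j\big(e^{2r/\lambda}-1\big)\le\frac{\mu\lambda^j}{4r}.$$
Hence $a$ lies outside the image of $Z$ with probability at most $e^{-2r}\le\epsilon$. Some choice of the $\pi_k$ therefore misses at most $\epsilon D^j$ targets.

By (G), the space $R_J$ and the vectors $\psi_I$, $I\in Z$, span $W_J$. The map $M$ vanishes on $R_J$ by admissibility, and on these vectors by (9). So $M=0$, a contradiction. $\blacksquare$
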